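# On the optimal number of predictor and corrector solves in parameter identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictor–corrector algorithm of Smirnova and Bakushinsky estimates a parameter and a state without solving any linear system that couples the two. We determine the worst-case cost of this decoupling among all adaptive, possibly randomized, methods that use operator evaluations and separate parameter and state solves. We assume Lipschitz derivatives, a well-posed linearized state equation, a small source element and a good initial guess. Let $\gamma\in[0,1]$ be a Hölder exponent of observability of the state, and let $\sigma\ge0$ measure the compatibility of the observation with the predictor. Both may be zero. Put $\chi=1/(1+\sigma)-\gamma$. If $\chi>0$, the number of operations needed for parameter error $O(\sqrt\delta)$ at noise level $\delta$ has exact order $\delta^{-\chi/2}$. If $\chi\le0$, then $O(\log^3(1/\delta))$ operations suffice. The lower bound holds already for linear problems, and a multilevel scheme attains the upper bounds for nonlinear ones. If $\chi>0$ and the corrector keeps its original unit weight, the lower bound rises to $\delta^{-(1+\sigma)\chi/2}$.

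**Keywords:** iterative regularization, parameter identification, oracle complexity, preconditioning

## 1. Introduction

### 1.1. Scope

An all-at-once Gauss–Newton method reaches accuracy $O(\sqrt\delta)$ in logarithmically many steps, but each step solves a system in the parameter and the state together. Smirnova and Bakushinsky [11] replaced this system by two smaller ones: a predictor for the parameter and a corrector for the state. Whether this saves time depends on how many of the smaller systems are needed.

Their algorithm could be modified through different regularization sequences, weights, multipliers, Krylov acceleration or randomization. We prove a lower bound that covers all such modifications, and we construct a method that attains it.

### 1.2. Constrained least squares problem and block methods

As in [11], let $\hat q=(\hat\theta,\hat u)$ solve

$$G(\theta,u)=g,\qquad B(u)=d,\qquad G:\mathcal X\times\mathcal Y\to\mathcal Z,\quad B:\mathcal Y\to\mathcal H, \tag{1.1}$$

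in real Hilbert spaces. The available data satisfy $\|d-d_\delta\|\le\delta$. We absorb the penalty operator $T$ of [11] into the inner product of $\mathcal X$.

A *block operation* is one of the following, at any chosen point $q=(\theta,u)$:

* an evaluation of $G$ or $B$, or an application of $G'_\theta$, $G'_u$, $B'$ or one of their adjoints to a vector;
* a *predictor solve*, which applies $[G_\theta'^*G'_\theta+aI]^{-1}$ to a vector, with any $a>0$;
* a *corrector solve*, which applies $[G_u'^*G'_u+\lambda B'^*B']^{-1}$ to a vector, with any weight $\lambda\ge0$.

A *block method* receives $g$, $d_\delta$, $\delta$, an initial guess $q_0$, a reference element $\bar\theta$ and the constants in the conditions below. It accesses $G$ and $B$ only through block operations. Its other computations are arbitrary measurable maps and may use randomness. Its *cost* is the maximal number of block operations it performs. One iteration of the algorithm in [11] consists of a fixed number of block operations, with $\lambda=1$.

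### 1.3. Proposed algorithm

At a point $q$, define

$$K:=-G'_\theta(q),\qquad D:=B'(u)G'_u(q)^{-1},\qquad A:=DK,$$

$$R_a:=a(KK^*+aI)^{-1},\qquad \tilde R_a:=a(K^*K+aI)^{-1}.$$

A hat or a subscript $k$ on these operators indicates evaluation at $\hat q$ or $q_k$. For exponents $\sigma\ge0$ and $\gamma\in[0,1]$, specified in section 1.4, put

$$\chi:=\frac1{1+\sigma}-\gamma,\qquad m:=\max\{1,\lceil\sigma/2\rceil\}. \tag{1.2}$$

Given $\alpha\in(0,1]$, let $J:=\lceil1/\chi\rceil$ if $\chi>0$, and $J:=\lceil\log_2(2/\alpha)\rceil$ otherwise. For $j=0,\dots,J$, set

$$a_j:=\alpha^{(1+\sigma j/J)/(1+\sigma)},\qquad t_j:=\frac{\alpha}{a_j},\qquad E_j:=\frac1{a_j}\sum_{i=1}^m\tilde R_{a_j}^{\,i}K^*.$$

Our preconditioner is

$$\mathcal M:=(K^*K+\alpha I)^{-1}+\sum_{j=0}^JE_j(D^*D+t_jI)^{-1}E_j^*. \tag{1.3}$$

Each term of the sum places a corrector between two sets of $m$ predictors, because

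$$(D^*D+tI)^{-1}=t^{-1}G'_u[G_u'^*G'_u+t^{-1}B'^*B']^{-1}G_u'^*.$$

Thus $\mathcal M$ costs $O(mJ)$ block operations. Products with $A$ and $A^*$ cost $O(1)$, since $(G'_u)^{-1}=[G_u'^*G'_u]^{-1}G_u'^*$.

Take $\alpha_k:=2^{-k}$ and $r_k:=B(u_k)-d_\delta-D_k(G(q_k)-g)$. Starting from zero, apply $i_k$ conjugate gradient steps, preconditioned by (1.3) at $(q_k,\alpha_k)$, to

$$(A_k^*A_k+\alpha_kI)p=-A_k^*r_k-\alpha_k(\theta_k-\bar\theta). \tag{1.4}$$

Here $i_k:=\lceil c_0\alpha_k^{-\chi/2}\rceil$ if $\chi>0$, and $i_k:=\lceil c_0(k+1)\rceil$ otherwise, with a sufficiently large constant $c_0$. Denote the result by $p_k$ and update

$$\theta_{k+1}:=\theta_k+p_k,\qquad u_{k+1}:=u_k+G'_u(q_k)^{-1}\{K_kp_k-(G(q_k)-g)\}. \tag{1.5}$$

### 1.4. Complexity results

Fix $C\ge1$ and $\eta,\rho\in(0,1]$.

**Condition A.** In the ball $\mathcal O_\eta(\hat q)$, the maps $G$ and $B$ have Fréchet derivatives with Lipschitz constant $C$. The operator $G'_u$ is invertible there, and the norms of $G'_\theta$, $(G'_u)^{-1}$ and $B'$ are at most $C$.

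**Condition B.** One has $\|q_0-\hat q\|\le\rho$ and $\hat\theta-\bar\theta=\hat A^*w$ with $\|w\|\le\rho$.

**Condition C.** For all $h\in\mathcal X$,

$$\|\hat Kh\|\le C\|\hat Ah\|^\gamma\|h\|^{1-\gamma}.$$

**Condition D.** For all $z\in\mathcal Z$ and $0<a\le1$,

$$\|\hat D\hat R_a^mz\|\le C\big(\|\hat Dz\|+a^{\sigma/2}\|z\|\big).$$

Condition B is the usual source condition for the rate $O(\sqrt\delta)$, and it implies the source condition of [11]. Condition C says that the linearized observations determine the state with Hölder exponent $\gamma$. Condition D limits how much of a poorly observed state the predictor can move into well-observed directions. For $\gamma=0$ and $\sigma=0$, respectively, these two conditions follow from condition A after enlarging $C$.

Both conditions also follow from the link conditions familiar from regularization in Hilbert scales. Since $s^{\sigma/2}(a/(a+s))^m\le a^{\sigma/2}$ for $s\ge0$, condition D follows from

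$$\|\hat Dz\|\le C\|(\hat K\hat K^*)^{\sigma/2}z\|. \tag{1.6}$$

By interpolation, condition C with $\gamma=1/(1+r)$ follows from

$$\|(\hat K\hat K^*)^{r/2}z\|\le C\|\hat Dz\|. \tag{1.7}$$

We ask for an output $(\theta,u)$ with

$$\|\theta-\hat\theta\|\le\Gamma\delta^{1/2},\qquad \|u-\hat u\|\le\Gamma\delta^{(1+\gamma)/2}, \tag{1.8}$$

where $\Gamma$ is independent of $\delta$. For $\gamma=1$, these are the two rates considered in [11].

Under conditions A–D with $\rho$ sufficiently small, theorem 2.4 shows that (1.3)–(1.5) achieves (1.8) at cost

$$O(\delta^{-\chi/2})\quad\text{if }\chi>0,\qquad O(\log^3(1/\delta))\quad\text{if }\chi\le0.$$

For $\chi>0$, theorem 2.5 shows that every block method needs order $\delta^{-\chi/2}$ operations in the worst case to achieve either inequality in (1.8), however large $\Gamma$ is. Theorem 2.6 raises this bound to $\delta^{-(1+\sigma)\chi/2}$ for methods that use only the weights $\lambda\in\{0,1\}$.

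For example, let $\sigma=1$ and $\gamma=0$. No acceleration of the algorithm in [11] that retains its corrector can cost less than order $\delta^{-1/2}$. With variable weights, the optimal order is $\delta^{-1/4}$.

### 1.5. Related work and outline of the paper

Nemirovsky [10] determined the complexity of linear operator equations when only products with $A$ and $A^*$ are available. Under condition B, its order is $\delta^{-1/2}$. Lower bounds for randomized matrix–vector algorithms were proved in [4, 5]. These results do not allow solves with the factors of $A$.

Arjevani and Shamir [2] and Woodworth and Srebro [12] proved lower bounds for sums of convex functions when the summands can be minimized separately. Our first example uses their device of splitting a chain into two block diagonal pieces. The new point is to make the chain satisfy conditions B–D with optimal length, while the noise removes all data except one coordinate. Our treatment of randomization follows the rotation and simulation idea of [4, 5].

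Preconditioning in Hilbert scales was studied by Egger and Neubauer [6]. Under (1.6) and (1.7) with $\chi>0$, the preconditioner $(K^*K)^{1+\sigma}+\alpha I$ gives condition number $O(\alpha^{-(1+\sigma)\chi})$. Formula (1.3) divides this exponent by $1+\sigma$ under weaker assumptions. By theorem 2.6, the corresponding saving in cost cannot be obtained from predictor solves alone.

The closest construction to (1.3) is that of Alger *et al* [1], which generalizes [9]. It uses one predictor and one weighted corrector, with the recommended shift $t=\sqrt\alpha$. This equals our $t_0$ when $\sigma=1$. The abstract hypotheses of [1] are verified there for source inversion with spectral filtering regularization. Our analysis requires no common eigenbasis and uses the subspace correction framework of [13]. The outer iteration is an inexact form of Bakushinsky's method [3] with a linearized constraint, as in [8]; see also [7].

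Section 2 contains the proofs. Section 3 verifies the structural conditions for two inverse problems, and section 4 discusses the limits of the results.

## 2. Proofs of main results

### 2.1. Auxiliary lemmas

The symbol $\lesssim$ hides constants that depend only on $C$, $\sigma$ and $\gamma$. For given $q$ and $\alpha$, write

$$|h|^2:=\|Ah\|^2+\alpha\|h\|^2.$$

Conditions C and D are imposed only at the solution. We first transfer them to nearby points.

**Lemma 2.1.** *Assume conditions A, C and D. Let $0<\alpha\le a\le1$, and let $q\in\mathcal O_\eta(\hat q)$ satisfy $\|K-\hat K\|\le\sqrt\alpha$ and $\|D-\hat D\|\le\sqrt\alpha$. Then*

$$\|DR_a^mz\|\lesssim\|Dz\|+\big(a^{\sigma/2}+\sqrt{\alpha/a}\big)\|z\|, \tag{2.1}$$

$$\|DR_a^mKh\|\lesssim|h|+a^{\sigma/2}\|Kh\|, \tag{2.2}$$

$$\|Kh\|\lesssim\alpha^{-(1-\gamma)/2}|h|. \tag{2.3}$$

**Proof.** With $\Delta:=K-\hat K$, the resolvent identity reads

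$$\hat R_a-R_a=a^{-1}\hat R_a(\Delta K^*+\hat K\Delta^*)R_a.$$

Spectral calculus gives $\|R_a\|\le1$, $\|R_aK\|\le\sqrt a/2$ and $\|K^*R_aK\|\le a$, and likewise at $\hat q$. Therefore

$$\|\hat R_a-R_a\|\le\sqrt{\alpha/a},\qquad \|(\hat R_a-R_a)K\|\le\tfrac54\sqrt\alpha.$$

Use $\hat R_a^m-R_a^m=\sum_{i=0}^{m-1}\hat R_a^i(\hat R_a-R_a)R_a^{m-1-i}$ and $R_aK=K\tilde R_a$ to obtain

$$\|DR_a^m-\hat D\hat R_a^m\|\lesssim\sqrt{\alpha/a},\qquad \|DR_a^mK-\hat D\hat R_a^m\hat K\|\lesssim\sqrt\alpha.$$

The first bound and condition D give (2.1). Since $\|A-\hat A\|\lesssim\sqrt\alpha$, one has $\|\hat Ah\|\lesssim|h|$. The second bound and condition D with $z=\hat Kh$ therefore give (2.2). Finally,

$$\|Kh\|\le\sqrt\alpha\|h\|+C\|\hat Ah\|^\gamma\|h\|^{1-\gamma},$$

and (2.3) follows from $\|h\|\le\alpha^{-1/2}|h|$. ∎

**Lemma 2.2.** *Under the assumptions of lemma 2.1, the spectral condition number of $\mathcal M(A^*A+\alpha I)$ is $\lesssim\alpha^{-\chi}$ if $\chi>0$, and $\lesssim\log^2(2/\alpha)$ if $\chi\le0$.*

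**Proof.** A bounded surjection $\Phi$ between Hilbert spaces satisfies $((\Phi\Phi^*)^{-1}h,h)=\min\{\|y\|^2:\Phi y=h\}$. Applied to (1.3), this gives

$$(\mathcal M^{-1}h,h)=\min\Big\{\|Kh'\|^2+\alpha\|h'\|^2+\sum_{j=0}^J\big(\|Dz_j\|^2+t_j\|z_j\|^2\big)\Big\}, \tag{2.4}$$

where the minimum is over all decompositions $h=h'+\sum_jE_jz_j$. The definitions imply

$$KE_j=I-R_{a_j}^m,\qquad E_jK=I-\tilde R_{a_j}^m,\qquad \|E_j\|\le\frac m{2\sqrt{a_j}},\qquad a_j^\sigma\le t_0\le t_j.$$

By (2.1), $|E_jz|^2\lesssim\|Dz\|^2+t_j\|z\|^2$. Also $|h'|^2\lesssim\|Kh'\|^2+\alpha\|h'\|^2$. The Cauchy–Schwarz inequality now yields

$$|h|^2\lesssim J\,(\mathcal M^{-1}h,h). \tag{2.5}$$

For the reverse estimate, let $S_j:=\tilde R_{a_j}^m$ for $0\le j\le J$, and set $S_{-1}:=I$ and $S_{J+1}:=0$. These operators commute, and telescoping gives

$$I=S_J+\sum_{j=0}^J(I-S_j)(S_{j-1}-S_{j+1}).$$

Hence an admissible decomposition in (2.4) is

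$$h':=S_Jh,\qquad z_j:=K(S_{j-1}-S_{j+1})h.$$

For $0\le j\le J$, one has $KS_j=R_{a_j}^mK$ and $\|KS_j\|\le\sqrt{a_j}/2$. Since $a_J=\alpha$ and $a_{j-1}/a_j\le\alpha^{-1/J}$, it follows that

$$\|Kh'\|^2+\alpha\|h'\|^2\le2|h|^2,\qquad t_j\|z_j\|^2\le t_ja_{j-1}\|h\|^2\le\alpha^{-1/J}|h|^2\quad(j\ge1).$$

Moreover, $\|z_0\|\le\|Kh\|$. Estimates (2.2) and (2.3) give

$$\|Dz_j\|^2\lesssim|h|^2+t_0\|Kh\|^2,\qquad t_0\|Kh\|^2\lesssim\alpha^{\frac\sigma{1+\sigma}-1+\gamma}|h|^2=\alpha^{-\chi}|h|^2.$$

Consequently,

$$(\mathcal M^{-1}h,h)\lesssim J\big(\alpha^{-1/J}+\alpha^{-\chi}\big)|h|^2. \tag{2.6}$$

By (2.5) and (2.6), the condition number is $\lesssim J^2(\alpha^{-1/J}+\alpha^{-\chi})$. If $\chi>0$, then $J$ is constant and $1/J\le\chi$. Otherwise $\alpha^{-1/J}\le2$ and $\alpha^{-\chi}\le1$. ∎

The last lemma converts a statement about products of matrices into a lower bound for arbitrary methods. Equip $V:=\mathbb R^{\nu\times\mu}$ with the Frobenius inner product. Let $\nu\times\nu$ matrices act on $V$ by left multiplication, and identify $\mathbb R^\nu$ with the matrices supported in the first column.

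**Lemma 2.3.** *Let $\mathcal F$ be a family of $\nu\times\nu$ matrices, and let $y_0,x,v\in\mathbb R^\nu$ with $\|v\|=1$. Suppose that $v$ is orthogonal to $F_i\cdots F_1y_0$ whenever $0\le i\le N$ and $F_1,\dots,F_i\in\mathcal F$. Suppose also that*

$$s:=(x,v)\ge\|x\|/3>0.$$

*Let $U$ be a Haar distributed orthogonal map of $V$. A randomized method receives $Uy_0$, makes at most $N$ adaptive queries $y\mapsto UFU^*y$ with $F\in\mathcal F$, and returns $y_*$. Then*

$$\mathbb P\big(\|y_*-Ux\|\le s/2\big)\le49\nu(N+1)/\mu.$$

**Proof.** Fix the random seed of the method. We generate $U$ during the run, using the following invariance property of Haar measure. Once $U$ has been revealed on a subspace $V'$, it is uniform among the orthogonal extensions of that restriction. This remains true after revealing $U$ or $U^*$ on a further vector determined by what is already known.

Draw independent standard Gaussian matrices $Z_1,\dots,Z_{N+1}\in V$, and begin by revealing $U$ on $V':=\operatorname{span}\{y_0\}$. Let $y$ be the $i$th query. If $y\notin UV'$, the image under $U^*$ of its normalized component orthogonal to $UV'$ must be uniform on the unit sphere of $(V')^\perp$. Generate this image by projecting $Z_i$ onto $(V')^\perp$ and normalizing, and add it to $V'$.

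Now $U^*y\in V'$. Add $FU^*y$ to $V'$, and extend $U$ to it with fresh randomness if necessary. This determines the answer to the query. Treat the output in the same way, using $Z_{N+1}$ but applying no matrix $F$. Finally, complete $U$ uniformly. The resulting $U$ is Haar distributed.

Let $\Sigma\subset\mathbb R^\mu$ be the span of all rows of $Z_1,\dots,Z_{N+1}$. The space $V_\Sigma$ of matrices with rows in $\Sigma$ is invariant under left multiplication. Let $W_i$ be the span of the vectors obtained from $y_0$ by at most $i$ members of $\mathcal F$. By induction, $V'\subset W_i+V_\Sigma$ after $i$ queries. Thus $Y:=U^*y_*\in W_N+V_\Sigma$.

Since $v\perp W_N$, we have $Y^{\mathsf T}v\in\Sigma$. If $\Pi$ is the orthogonal projection onto $\Sigma$, then

$$(Y,v)_V=(Y^{\mathsf T}v,e_1)\le\|Y\|\,\|\Pi e_1\|.$$

If $\|Y-x\|\le s/2$, then $(Y,v)_V\ge s/2$ and $\|Y\|\le7s/2$, so $\|\Pi e_1\|\ge1/7$. The law of $\Sigma$ is rotation invariant, which gives $\mathbb E\|\Pi e_1\|^2\le\nu(N+1)/\mu$. Markov's inequality completes the proof. ∎

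### 2.2. Convergence analysis and operation count

Assume conditions A–D. Condition A provides $L\ge1$, depending only on $C$, with the following properties. In $\mathcal O_\eta(\hat q)$, the operators $K$, $D$ and $A$ are $L$-Lipschitz, and the norms of $A$ and $(G'_u)^{-1}K$ are at most $L$. For $q_k$ in this ball, Taylor expansion of $G$ and $B$ about $q_k$ gives

$$r_k=A_k(\theta_k-\hat\theta)+\xi_k,\qquad \|\xi_k\|\le\delta+L\|q_k-\hat q\|^2, \tag{2.7}$$

$$u_{k+1}-\hat u=G'_u(q_k)^{-1}K_k(\theta_{k+1}-\hat\theta)+\zeta_k,\qquad \|\zeta_k\|\le L\|q_k-\hat q\|^2. \tag{2.8}$$

Put $l:=\eta/(1000L^3)$ and $\rho_*:=l/(100L)$. Suppose that $0<\delta\le\rho\le\rho_*$, and stop at

$$\mathcal K(\delta):=\min\{k:\rho\alpha_k<\delta\}. \tag{2.9}$$

With $\|h\|_k^2:=\|\hat Ah\|^2+\alpha_k\|h\|^2$, we prove by induction that

$$\|\theta_k-\hat\theta\|_k\le l\alpha_k,\qquad \|u_k-\hat u\|\le2Ll\sqrt{\alpha_k},\qquad 0\le k\le\mathcal K(\delta). \tag{2.10}$$

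Condition B gives the case $k=0$. Assume (2.10) for some $k<\mathcal K(\delta)$. Then $\|q_k-\hat q\|\le3Ll\sqrt{\alpha_k}\le\eta$, and

$$L\|q_k-\hat q\|\le\tfrac12\sqrt{\alpha_k},\qquad L\|q_k-\hat q\|^2\le\frac{l\alpha_k}{100}.$$

Lemmas 2.1 and 2.2 therefore apply at $(q_k,\alpha_k)$. Each of the norms $|\cdot|$ and $\|\cdot\|_k$ is at most $3/2$ times the other.

Let $p^*$ solve (1.4) exactly, and put $e^*:=\theta_k+p^*-\hat\theta$. By (2.7) and condition B,

$$(A_k^*A_k+\alpha_kI)e^*=-A_k^*(\xi_k+\alpha_kw)-\alpha_k(\hat A-A_k)^*w.$$

Taking the inner product with $e^*$ and using $\delta\le\rho\alpha_k$, we obtain

$$|e^*|\le\|\xi_k\|+\tfrac32\rho\alpha_k\le l\alpha_k/25.$$

After $i$ conjugate gradient steps, the relative error in the energy norm is at most $2\exp(-2i/\sqrt{\operatorname{cond}})$, where $\operatorname{cond}$ is the preconditioned condition number. By lemma 2.2, a sufficiently large $c_0=c_0(C,\sigma,\gamma)$ ensures $|p_k-p^*|\le|p^*|/10$. Hence

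$$|\theta_{k+1}-\hat\theta|\le|e^*|+\tfrac1{10}\big(|e^*|+\tfrac32l\alpha_k\big)\le l\alpha_k/5. \tag{2.11}$$

It follows that $\|\theta_{k+1}-\hat\theta\|_{k+1}\le3l\alpha_k/10\le l\alpha_{k+1}$. From (2.8),

$$\|u_{k+1}-\hat u\|\le Ll\sqrt{\alpha_{k+1}}+l\alpha_k/100\le2Ll\sqrt{\alpha_{k+1}}.$$

This proves (2.10). Combining (2.8), (2.3) and (2.11) also gives $\|u_{k+1}-\hat u\|\lesssim\alpha_k^{(1+\gamma)/2}$. Since $\alpha_{\mathcal K(\delta)}<\delta/\rho$, both inequalities in (1.8) follow.

Step $k$ costs $O(\alpha_k^{-\chi/2})$ operations if $\chi>0$, and $O((k+1)^2)$ otherwise. Summing over $k<\mathcal K(\delta)$ proves our first theorem.

**Theorem 2.4 (Upper bound).** *Assume conditions A–D with $\rho\le\rho_*(C,\eta)$, and let $c_0$ be sufficiently large. There is a constant $\Gamma$ such that, for $0<\delta\le\rho$, algorithm (1.3)–(1.5) with stopping rule (2.9) satisfies (1.8). As $\delta\to0$, its cost is $O(\delta^{-\chi/2})$ if $\chi>0$, and $O(\log^3(1/\delta))$ if $\chi\le0$. All constants depend only on $C,\eta,\rho,\sigma,\gamma$ and $c_0$.*

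### 2.3. Lower bound in the case of noise-contaminated data

From now on $\chi>0$, so that $\gamma<1$. Our examples have the form

$$G(\theta,u)=u-K\theta,\qquad g=0,\qquad q_0=0,\qquad \bar\theta=0, \tag{2.12}$$

where all four spaces coincide and $K$ and $B$ are symmetric linear contractions. Condition A holds with $C=1$, and $D=B$. Every block operation amounts to one product with a function of $K$ or a function of $B$.

*Step 1: the operators.* Given $\Gamma>0$, choose $M\ge4$ with $\rho M^{(1-\gamma)/2}\ge16\Gamma$. Put

$$\varepsilon:=\sqrt\delta,\qquad \tau:=\varepsilon^{1/(1+\sigma)},\qquad \kappa:=\varepsilon^\gamma M^{-(1+\gamma)/2},\qquad \beta:=\frac{\tau^\sigma}2,\qquad b:=\frac{\varepsilon}{M\kappa}.$$

Let $n$ be the smallest even integer not less than

$$\frac\kappa{M\tau}=M^{-(3+\gamma)/2}\delta^{-\chi/2}. \tag{2.13}$$

Take $\delta\le1$ so small that this number is at least $2$. Then $\tau\le\kappa\le1$, $b\le\beta\le1$, and

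$$\beta\tau=\frac\varepsilon2,\qquad b\kappa=\frac\varepsilon M,\qquad \frac{M\varepsilon}4\le\frac{\beta\kappa}n\le\frac{M\varepsilon}2. \tag{2.14}$$

In $\mathbb R^{2n}$, let $P$ and $Q$ be the orthogonal projections onto

$$\operatorname{span}\{e_{2j-1}+e_{2j}:1\le j\le n\}\quad\text{and}\quad \operatorname{span}\{e_1,\ e_{2j+1}-e_{2j}:1\le j<n\},$$

respectively. Define

$$K:=\kappa P+\tau(I-P),\qquad B:=\beta Q+b(I-Q).$$

Since $\|Bz\|\le\tau^\sigma\|z\|\le\|K^\sigma z\|$, both (1.6) and condition D hold with $C=1$. Furthermore, $\kappa\le(\varepsilon/M)^\gamma=(b\kappa)^\gamma$. Thus

$$\|Kh\|\le\big(b^{-1}\|BKh\|\big)^\gamma(\kappa\|h\|)^{1-\gamma}\le\|BKh\|^\gamma\|h\|^{1-\gamma},$$

which is condition C.

*Step 2: the solution and the data.* Let $\mathbf 1:=(1,\dots,1)$ and

$$f:=n^{-3/2}\Big(ne_1+\sum_{j=1}^{n-1}(n-j)(e_{2j+1}-e_{2j})\Big).$$

Direct calculation gives

$$\|f\|^2=\frac{2n^3+n}{3n^3}\le1,\qquad Qf=f,\qquad Pf=\frac{\mathbf 1}{2n^{3/2}},\qquad \|Pf\|=\frac1{\sqrt2\,n},\qquad Q\mathbf 1=e_1.$$

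Take $w:=\rho f$ and

$$\hat\theta:=KBw=\rho\beta Kf,\qquad \hat u:=K\hat\theta=\rho\beta\{\kappa^2Pf+\tau^2(I-P)f\},\qquad d:=B\hat u.$$

As noisy data choose $d_\delta:=\rho\beta^2\kappa^2QPf$, which is a multiple of $e_1$. This choice is admissible, because (2.14) gives

$$\|d-d_\delta\|\le\rho\beta\kappa^2b\|Pf\|+\rho\beta^2\tau^2\le\rho\delta\Big(\frac1{2\sqrt2}+\frac14\Big)\le\delta.$$

Let $v:=n^{-1/2}\sum_{i>n}e_i$. Since $n$ is even, $Pv=v$. Therefore

$$s:=(\hat\theta,v)=\frac{\rho\beta\kappa}{2n}\in\Big[\frac{\rho M\varepsilon}8,\frac{\rho M\varepsilon}4\Big],\qquad (\hat u,v)=\kappa s.$$

Moreover,

$$\|\hat\theta\|\le\sqrt2\,s+\rho\varepsilon/2\le3s,\qquad \|\hat u\|\le3\kappa s.$$

In particular, $\|\hat q\|\le\rho$ for small $\delta$, so condition B holds. The choice of $M$ gives

$$s/2\ge\Gamma\delta^{1/2},\qquad \kappa s/2\ge\Gamma\delta^{(1+\gamma)/2}. \tag{2.15}$$

*Step 3: arbitrary methods.* Every function of $K$ or of $B$ is block diagonal with consecutive blocks of size at most two. Any product of at most $N$ such matrices therefore maps $d_\delta$ into $\operatorname{span}\{e_1,\dots,e_{N+1}\}$. If $N<n$, this space is orthogonal to $v$.

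Pass to $V=\mathbb R^{2n\times\mu}$ and rotate the problem by $U$, as in lemma 2.3. All the conditions are preserved. Apply that lemma with $y_0=d_\delta$, once for $x=\hat\theta$ and once for $x=\hat u$. By (2.15), a block method of cost $N<n$ satisfies at least one inequality in (1.8) with probability at most $196n^2/\mu$. By Fubini's theorem, the same bound holds for some fixed $U$. The integer $\mu$ can be arbitrarily large.

*Step 4: a single problem.* Suppose that a method has cost $N(\delta)=o(\delta^{-\chi/2})$. For $i=1,2,\dots$, repeat the construction with $2^{-i}\rho$ in place of $\rho$ and with $\Gamma=i$. By (2.13), we can choose $\delta_i\downarrow0$ so that $N(\delta_i)<n_i$. Choose $\mu_i$ with $196n_i^2/\mu_i\le2^{-i}$, and use independent rotations $U_i$.

Form the orthogonal sum of these problems in $\ell^2=\bigoplus_iV_i$. Conditions A and B and inequality (1.6) are inherited directly. Condition C follows from Hölder's inequality. Both $K$ and $B$ are injective, and $K$ is compact because $\kappa_i\le M_i^{-1/2}\to0$.

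At noise level $\delta_i$, perturb the data only in $V_i$, as in step 2. Conditionally on the other rotations, each block operation on the sum can be simulated by one operation on $V_i$. Step 3 thus bounds the probability of satisfying either inequality in (1.8), with $\Gamma=i$, by $2^{-i}$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $i$. Fubini's theorem allows us to fix all the rotations.

We have proved the following theorem.

**Theorem 2.5 (Lower bound for all block methods).** *Let $\chi>0$ and $0<\rho\le1$.*

*(i) For every $\Gamma>0$ there are $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $p\in(0,1)$, and consider any block method of cost at most $c\delta^{-\chi/2}$. There are a finite-dimensional linear problem, satisfying conditions A–D and (1.6) with $C=1$, and data of noise level $\delta$, for which both inequalities in (1.8) fail with probability at least $p$.*

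*(ii) For every block method of cost $o(\delta^{-\chi/2})$, there is a single linear problem in $\ell^2$ satisfying the same conditions, with $K$ compact and $K$, $B$ injective, such that*

$$\frac{\|\theta-\hat\theta\|}{\delta_i^{1/2}}\to\infty,\qquad \frac{\|u-\hat u\|}{\delta_i^{(1+\gamma)/2}}\to\infty$$

*almost surely, for suitable data with noise levels $\delta_i\to0$.*

*Both statements remain true if a product with an arbitrary function of $K$ or of $B$ counts as one operation.*

### 2.4. Lower bound for the corrector with unit weight

We now allow only $\lambda\in\{0,1\}$, that is, linearized state solves and the corrector of [11]. The predictor remains unrestricted.

Given $\Gamma$, choose $M\ge1$ with $\rho M\ge3\Gamma$. For small $\delta$, put $\omega:=M\sqrt\delta\le1/2$, and let $n$ be the largest even integer not exceeding $\omega^{-(1+\sigma)\chi}/3$.

Let $S$ be the $2n\times2n$ matrix with entries $1/2$ next to the diagonal and zeros elsewhere. Its eigenvalues are $\cos(j\pi/(2n+1))$, $1\le j\le 2n$. Hence $\|S\|\le1$ and $\|S^{-1}\|\le2n+1\le3n$. In (2.12), take

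$$K:=\omega^\gamma I,\qquad B:=\omega^{\gamma\sigma}S.$$

Then (1.6) holds with $C=1$. Since $1-\gamma(1+\sigma)=(1+\sigma)\chi$, we also have $\|Ah\|\ge\omega\|h\|$. This gives condition C with $C=1$.

The vector $z:=\sum_{j=1}^n(-1)^{j-1}e_{2j}$ satisfies $Sz=e_1/2$ and $\|z\|=\sqrt n$. For a method of cost $N$ with $5N+1\le n$, define

$$\hat\theta:=\rho\omega n^{-1/2}(I-B^4)^Nz,\qquad \hat u:=K\hat\theta,\qquad d_\delta:=d=B\hat u.$$

Since $\|\hat\theta\|\le\rho\omega$ and $\|A^{-1}\|\le1/\omega$, condition B holds.

The data are a multiple of $(I+B^2)^N(I-B^2)^Ne_1$. Apart from scalar matrices, the available operations are $B$ and $(I+B^2)^{-1}$. Applying at most $N$ of them to the data gives a polynomial in $B$ of degree at most $5N$ applied to $e_1$. Such a vector is supported in the first $n$ coordinates. The same is true of $(I-B^4)^Nz-z$, because $Bz$ is a multiple of $e_1$.

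Let $v$ be the normalized restriction of $z$ to the last $n$ coordinates. Then

$$(\hat\theta,v)=\frac{\rho\omega}{\sqrt2}\ge\frac{\|\hat\theta\|}{\sqrt2},\qquad (\hat u,v)=\frac{\rho\omega^{1+\gamma}}{\sqrt2}\ge\frac{\|\hat u\|}{\sqrt2}.$$

These inner products are at least $2\Gamma\delta^{1/2}$ and $2\Gamma\delta^{(1+\gamma)/2}$, respectively. Applying lemma 2.3 as in step 3 proves our last theorem.

**Theorem 2.6 (Unit weight).** *Let $\chi>0$ and $0<\rho\le1$. For block methods that use only $\lambda\in\{0,1\}$, statement (i) of theorem 2.5 holds with $c\delta^{-(1+\sigma)\chi/2}$ in place of $c\delta^{-\chi/2}$. The data can be taken to be exact.*

**Remark 2.7.** Theorem 2.7 of [11] permits geometric decay of $\alpha_k$, which might suggest that logarithmic cost is always possible. There is no conflict with our results. In the numbering and notation of [11], estimate (2.25) omits the term $C\|u_k-\hat u\|$ present in (2.3). Also, (2.35) and (2.36) there require $l_2\le l_1^2/2$, whereas (2.37) requires $l_2\ge2C\sqrt s\,l_1^2$. Since $C\sqrt s\ge1$, these requirements are incompatible for positive $l_1,l_2$. We use none of the convergence theorems of [11].

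## 3. Application to two inverse problems

### 3.1. Incidence from prevalence with a variable reporting rate

Consider the infected compartment of an SIR-type model, with recovery rate normalized to one. The prevalence $u$ and the incidence $\theta$ satisfy $u'+u=\theta$. Suppose that one observes $Bu=\varphi u$. The reporting rate is $\varphi=\psi^\sigma$, where $\sigma>0$ and $\psi\ge0$ is bounded and Lipschitz. It may vanish on intervals.

Take all spaces to be $L^2(\mathbb R)$, with $G(\theta,u)=u-K\theta$ and $K=(1+d/dt)^{-1}$. The operator $I-R_a$ is convolution with

$$\frac{e^{-|t|/\ell}}{2\ell(1+a)},\qquad \ell^2=\frac a{1+a}.$$

Since $\varphi(t)\le2^\sigma\{\varphi(t')+(\operatorname{Lip}\psi)^\sigma|t-t'|^\sigma\}$, Young's inequality gives

$$\|\varphi R_az\|\le c\big(\|\varphi z\|+a^{\sigma/2}\|z\|\big).$$

Iterating this estimate proves condition D, even though the observation is not smoothing. Under condition B with small $\rho$, theorem 2.4 gives cost $O(\delta^{-1/(2+2\sigma)})$.

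Suppose in addition that $\psi(t)\ge c_1\min\{1,\operatorname{dist}(t,\mathcal N)\}$ for some $c_1>0$ and a finite set $\mathcal N$. Split $\int u^2$ at distance $r\le1$ from $\mathcal N$ and use $\|u\|_\infty^2\le\|u\|\|u'\|$. This yields

$$\|u\|\le c\big(r^{-\sigma}\|\varphi u\|+r\|u'\|\big).$$

For $u=Kh$, one has $\|u\|,\|u'\|\le\|h\|$. Choosing $r^{1+\sigma}=\|\varphi u\|/(\|\varphi\|_\infty\|h\|)$ proves condition C with $\gamma=1/(1+\sigma)$. Isolated interruptions of this kind therefore give $\chi=0$, and the cost is $O(\log^3(1/\delta))$.

### 3.2. Identification of a potential from partial data

Let $\Omega$ be a bounded Lipschitz domain of dimension at most three. Consider $-\Delta u+\theta u=g$ with Neumann boundary conditions, and let $B$ be restriction to any measurable set $\Omega_0\subset\Omega$. Take

$$\mathcal X=L^2(\Omega),\qquad \mathcal Y=H^1(\Omega),\qquad \mathcal Z=\mathcal Y^*,\qquad \mathcal H=L^2(\Omega_0).$$

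Assume that $\hat\theta\in L^\infty(\Omega)$, and that $\hat\theta$ and $|\hat u|$ have positive lower bounds. Condition A holds in a small ball, by coercivity and the embedding $H^1\subset L^4$.

For $z\in\mathcal Z$, put $y:=(I-\Delta)^{-1}z$. Then

$$\hat K^*z=-\hat uy,\qquad G'_u(\hat q)^{-1}z=y-G'_u(\hat q)^{-1}\big((\hat\theta-1)y\big).$$

Hence $\|\hat Dz\|\le c\|y\|_{L^2}\le c'\|\hat K^*z\|$, which is (1.6) with $\sigma=1$. Under condition B with small $\rho$, accuracy $O(\sqrt\delta)$ for this nonlinear problem costs $O(\delta^{-1/4})$ block operations.

## 4. Conclusions and discussion

Under conditions A–D with small $\rho$, the sign of $\chi=1/(1+\sigma)-\gamma$ decides whether separate parameter and state solves can replace coupled solves at polylogarithmic cost. They can if $\chi\le0$. If $\chi>0$, the optimal worst-case cost has order $\delta^{-\chi/2}$, and randomization does not reduce it. If also $\sigma>0$, this order cannot be reached with the original corrector.

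The lower bounds concern the whole problem class and count operations rather than arithmetic work. We do not claim that they are attained by the two problems of section 3, where the decay of singular values provides further structure. It remains open to find the optimal cost under a prescribed decay rate, and the exact order of the cost when $\chi\le0$. The algorithm also uses the constants in conditions A–D, and an a posteriori version with the same cost would be of practical interest.

## References

[1] Alger N, Villa U, Bui-Thanh T and Ghattas O 2017 A data scalable augmented Lagrangian KKT preconditioner for large-scale inverse problems *SIAM J. Sci. Comput.* **39** A2365–93

[2] Arjevani Y and Shamir O 2015 Communication complexity of distributed convex learning and optimization *Advances in Neural Information Processing Systems* **28**

[3] Bakushinsky A B 1992 The problem of the convergence of the iteratively regularized Gauss–Newton method *Comput. Math. Math. Phys.* **32** 1353–9

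[4] Chewi S, de Dios Pont J, Li J, Lu C and Narayanan S 2024 Query lower bounds for log-concave sampling *J. ACM* **71**

[5] Dereziński M, Epperly E N and Meyer R A 2026 The matrix-vector complexity of $Ax=b$ arXiv:2602.04842

[6] Egger H and Neubauer A 2005 Preconditioning Landweber iteration in Hilbert scales *Numer. Math.* **101** 643–62

[7] Kaltenbacher B 2016 Regularization based on all-at-once formulations for inverse problems *SIAM J. Numer. Anal.* **54** 2594–618

[8] Kaltenbacher B, Kirchner A and Vexler B 2014 Goal oriented adaptivity in the IRGNM for parameter identification in PDEs: II. All-at-once formulations *Inverse Problems* **30** 045002

[9] Mardal K-A, Nielsen B F and Nordaas M 2017 Robust preconditioners for PDE-constrained optimization with limited observations *BIT Numer. Math.* **57** 405–31

[10] Nemirovsky A S 1992 Information-based complexity of linear operator equations *J. Complexity* **8** 153–75

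[11] Smirnova A and Bakushinsky A 2020 On iteratively regularized predictor–corrector algorithm for parameter identification *Inverse Problems* **36** 125015

[12] Woodworth B and Srebro N 2016 Tight complexity bounds for optimizing composite objectives *Advances in Neural Information Processing Systems* **29**

[13] Xu J 1992 Iterative methods by space decomposition and subspace correction *SIAM Rev.* **34** 581–613
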